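\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\def\S{\mathcal{S}}
\def\U{\mathcal{U}}
\def\P{\mathcal{P}}
\def\C{\mathcal{C}}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\W{\mathcal{W}}
\def\K{\mathcal{K}}

\newtheorem{thm}{Theorem}

\begin{document}

\title{Generalized PageRank Optimization and Stochastic Shortest Path\\ solve the same equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Optimizing the PageRank of a node by switching edges on and off is a particular Stochastic Shortest Path problem (SSP). Hollanders, Delvenne and Jungers showed that, once weights, costs and exclusivity constraints are allowed, the resulting problem (GPRO) is equivalent to the general SSP, through reductions with linearly many states and choices.

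We give a simpler proof of their theorem. We clear the denominators in the Bellman equation of GPRO and read both reductions from the result. The proof gives explicit sizes and shows that the exclusivity constraints can be dropped.
\end{abstract}

\section*{Introduction}

The \textit{PageRank} of a webpage is the frequency with which a surfer who follows random links visits that page \cite{BP98}. A webmaster who controls some of the links, called \textit{free edges}, would like to know which ones to keep in order to raise the rank of a given page. This is the PageRank Optimization problem (PRO). As the frequency of visits is the inverse of the mean return time, PRO is a \textit{Stochastic Shortest Path} problem (SSP), but one in which a node with $k$ free edges may have $2^k$ actions.

Cs\'aji, Jungers and Blondel avoided this blow-up by inserting an auxiliary state on each free edge, and so solved PRO in polynomial time \cite{CJB14}. Fercoq et al.\ handled more general objectives by describing the convex hull of the available transition vectors \cite{FABG13}. Hollanders, Delvenne and Jungers then asked how far PRO is from a general SSP, with a view to the complexity of Policy Iteration \cite{HDJ11} (see also \cite{HDJ12}). Their main theorem \cite[Theorem 1]{HDJ11} states that a generalization of PRO, called GPRO, is equivalent to SSP.

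Their proof treats the two reductions by separate arguments. From SSP to GPRO, it splits states by induction until each has at most two actions, separates choices from random moves, and then encodes the two resulting kinds of states, using exclusivity constraints for the choices. From GPRO to SSP, it simulates a step of the walk by drawing edges until an active one is found, and it appeals to \cite{CJB14} for the nodes that have no fixed edge.

In this work, we obtain both reductions from one elementary claim, which rewrites the Bellman equation of GPRO. The first reduction takes a single step, with no induction, no intermediate instance and no exclusivity constraint. The second consists in giving a name to each minimum in the rewritten equation, so that no repeated drawing has to be analyzed. The only outside fact is the textbook optimality criterion for SSPs, whose short proof we recall.

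The ingredients have precedents. Clearing the denominator of a ratio to be optimized is the basic device of fractional programming \cite{Din67}. The graph in our first reduction is the usual bipartite graph of states and actions, see e.g.\ \cite{GS17}. Naming subexpressions is the usual way to put Bellman equations in normal form, see e.g.\ \cite[Proposition 2.7]{ESY12}. At nodes with a fixed edge, our second reduction produces the same auxiliary states as \cite{CJB14,HDJ11}. For unit weights and costs, equation (\ref{mixed}) below is the equality form of the linear program that \cite[Section 3.3]{CJB14} derives from those states, and (\ref{fragile}) expresses an observation of \cite[Section 3.4]{CJB14}. Both have polyhedral counterparts in \cite[Section 3]{FABG13}. Our contribution is to prove these two equations directly and to deduce the whole equivalence from them.

Section \ref{defs} defines the two problems, and Section \ref{comp} states and proves the theorem.

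\section{Definitions} \label{defs}

We use the models of \cite{HDJ11}, including the standing assumption made there that the target can be reached under every policy. In statements about running time, the data are rational.

\textbf{Stochastic Shortest Path. }
An SSP has a finite set $\S$ of states, containing an absorbing cost-free \textit{target} $\tau$. The states have finite, nonempty and pairwise disjoint sets of actions $\U_s$. An action $u \in \U_s$ leads to $s'$ with probability $\P^u_{s,s'}$, at a real cost $\C^u_{s,s'}$. A \textit{policy} $\mu$ picks one action in each state. Every policy must be \textit{proper}: from each state, it reaches $\tau$ with positive probability. The expected total cost $x^\mu_s$ from $s$ is then finite, and $\mu$ is \textit{optimal} if it minimizes $x^\mu_s$ for all $s$. The \textit{Bellman equations} are $x_\tau = 0$ and
\begin{equation} \label{bellman}
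x_s = \min_{u \in \U_s} z_u \quad (s \neq \tau), \qquad \text{where } z_u = \sum_{s' \in \S} \P^u_{s,s'} \, (\C^u_{s,s'} + x_{s'}).
\end{equation}

\textbf{Optimality criterion} \cite{BT91}\textbf{.} \textit{The Bellman equations have exactly one solution, which is the vector of optimal costs. A policy is optimal if and only if, at this solution, it attains the minimum in every state $s \neq \tau$.}\footnote{Here is the standard proof. Given a policy $\mu$ and a vector $x$ with $x_\tau = 0$, let $r_s = z_{\mu(s)} - x_s$ and let $P$ be the transition matrix of $\mu$ on $\S \setminus \{\tau\}$. By properness $P^t \to 0$ geometrically, and telescoping gives $x^\mu - x = \sum_{t \geq 0} P^t r$. If $x$ solves (\ref{bellman}), then $r \geq 0$. So $x^\mu \geq x$, with equality exactly when $r = 0$, which some policy achieves. For existence, take $x = x^\nu$, where $\nu$ minimizes $\sum_s x^\nu_s$. Then $z_{\nu(s)} = x_s$, and switching $\nu$ to an action $u \in \U_s$ with $z_u < x_s$ would lower that sum, by the same identity.}

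\textbf{Generalized PageRank Optimization. }
A GPRO has a directed graph $(\V, \E)$ in which each edge $e$ has a weight $\W_e > 0$ and a real cost $\K_e$. The edges of a subset $\F \subseteq \E$ are \textit{free} and the others are \textit{fixed}. The only edge leaving the target node $\tau$ is a fixed loop of cost $0$. We write $\E_i \neq \emptyset$ for the set of edges leaving $i$, and $\F_i = \E_i \cap \F$. Following \cite{CJB14}, node $i$ is \textit{fragile} if $\F_i = \E_i$.

A policy picks at each node $i$ an \textit{admissible} set $A \subseteq \E_i$ of active edges, that is, a nonempty set containing $\E_i \setminus \F_i$. A fragile node with two outgoing edges may also carry an \textit{exclusivity constraint}, in which case only the two singletons are admissible. The walk leaves $i$ through $e \in A$ with probability proportional to $\W_e$, and pays $\K_e$. Again, every policy must be proper and the expected total cost is to be minimized. Thus a GPRO is an SSP whose actions, possibly exponentially many, are the admissible sets. In particular, the optimality criterion applies to it.

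\textbf{Reductions. }
A new instance \textit{has the same optimal solution} as an old one if it contains the old states or nodes, the optimal costs agree on them, and every optimal policy of the new instance yields, in linear time, an optimal policy of the old one.

\section{Comparison between GPRO and SSP} \label{comp}

We now prove Theorem 1 of \cite{HDJ11}, with explicit sizes.

\begin{thm} \label{main}
Each of the following transformations can be done in polynomial time and gives an instance with the same optimal solution.
\begin{enumerate}
\item[(i)] An SSP with $n$ states and $m$ actions in total becomes a GPRO with at most $n + m \leq 2m$ nodes, at most $m$ free edges and no exclusivity constraint.
\item[(ii)] A GPRO with $n$ nodes and $f$ free edges, with or without exclusivity constraints, becomes an SSP with $n$ single-action states and $f$ two-action states.
\end{enumerate}
\end{thm}

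\begin{proof}
For an edge $e = (i,j)$ of a GPRO, put $z_e = \K_e + x_j$ and $p_e = \W_e / \sum_{e' \in \E_i} \W_{e'}$.

\textit{\textbf{Claim:} The Bellman equation of a GPRO at a node $i \neq \tau$ is equivalent to}
\begin{align}
x_i &= \min_{e \in \E_i} z_e && \text{if $i$ is fragile,} \label{fragile} \\
x_i &= \sum_{e \in \E_i \setminus \F_i} p_e z_e + \sum_{e \in \F_i} p_e \min(z_e, x_i) && \text{otherwise.} \label{mixed}
\end{align}
\textit{When it holds, the minimizing admissible sets are, in the first case, those whose edges all have $z_e = x_i$. In the second case, they are those that contain every free edge with $z_e < x_i$ and no free edge with $z_e > x_i$.}

Indeed, the Bellman equation says that $x_i$ is the least of the averages $\sum_{e \in A} p_e z_e / \sum_{e \in A} p_e$ over admissible sets $A$. At a fragile node, singletons are admissible and no average is below its least term, which gives the first case. At any other node, subtract $x_i$ from each average and clear its denominator. This changes no sign, so the equation becomes
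\[
0 = \min_A \sum_{e \in A} p_e (z_e - x_i) = \sum_{e \in \E_i \setminus \F_i} p_e (z_e - x_i) + \sum_{e \in \F_i} p_e \min(z_e - x_i, 0),
\]
since each free edge is kept or dropped independently, according to the sign of its term. Adding $x_i = \sum_{e \in \E_i} p_e x_i$ gives (\ref{mixed}), and the claim is proved.

\textbf{\textsc{From SSP to GPRO. }}
Take a node for each state, with its loop at $\tau$, and a node for each action $u \in \U_s$, $s \neq \tau$. Draw a free edge $(s,u)$ of weight $1$ and cost $0$. Whenever $\P^u_{s,s'} > 0$, draw a fixed edge $(u,s')$ of weight $\P^u_{s,s'}$ and cost $\C^u_{s,s'}$.

Any policy of this GPRO activates all the edges $(s, \mu(s))$ of some SSP policy $\mu$. It therefore retains the paths by which $\mu$ reaches $\tau$, and is proper. The nodes $s \neq \tau$ are fragile and the nodes $u$ have no free outgoing edge, so (\ref{fragile}) and (\ref{mixed}) read
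\[
x_s = \min_{u \in \U_s} x_u, \qquad x_u = \sum_{s' \in \S} \P^u_{s,s'} \, (\C^u_{s,s'} + x_{s'}).
\]
This is (\ref{bellman}), so the optimal costs agree. By the claim, an optimal GPRO policy activates only edges $(s,u)$ with $x_u = x_s$. Picking any one of them in each state gives an optimal SSP policy.

\textbf{\textsc{From GPRO to SSP. }}
Introduce a variable $x_e$ for each free edge, standing for a minimum of two terms. Equation (\ref{mixed}) becomes
\[
x_i = \sum_{e \in \E_i \setminus \F_i} p_e z_e + \sum_{e \in \F_i} p_e x_e, \qquad x_e = \min(z_e, x_i) \quad (e \in \F_i),
\]
and equation (\ref{fragile}), at a fragile node with outgoing edges $e_1, \dots, e_k$, becomes
\[
x_i = x_{e_1}, \qquad x_{e_r} = \min(z_{e_r}, x_{e_{r+1}}) \quad (r < k), \qquad x_{e_k} = \min(z_{e_k}, z_{e_k}).
\]
These are the Bellman equations of an SSP with state set $\V \cup \F$ and target $\tau$. A term $z_{(i,j)}$ is a move to $j$ at cost $\K_{(i,j)}$, a bare variable is a cost-free move to the state that indexes it, a coefficient $p_e$ is a probability, and a minimum is a choice between two actions. The $n$ nodes have one action and the $f$ free edges have two.

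Say that a policy $\pi$ of this SSP \textit{takes} $e$ if it picks $z_e$ in state $e$. Define a GPRO policy $\mu$ by activating the first taken edge at each fragile node ($e_k$ is always taken), and all fixed and taken edges at the other nodes. Under $\pi$, every state $e$ leads to a node, and $i$ leads to $j$ with positive probability whenever $\mu$ activates $(i,j)$. So $\pi$ is proper, because $\mu$ is. The optimality criterion therefore applies, and the optimal costs agree on $\V$.

If $\pi$ is optimal, it picks a least term in each minimum. At a fragile node, the first taken edge $e_r$ then satisfies $x_i = x_{e_1} = \dots = x_{e_r} = z_{e_r}$. At any other node, $\pi$ takes every free edge with $z_e < x_i$ and none with $z_e > x_i$. By the claim, $\mu$ is optimal.

Both constructions only copy the data and normalize weights, so they take polynomial time.
\end{proof}

We end by checking that nothing depends on the choice of conventions for GPRO.

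\textbf{Remarks.}
\begin{enumerate}
\item In \cite{HDJ11}, a GPRO also has a starting node $v_s$ without incoming edges. In (ii), it is a node like any other. In (i), add it and join it to every state by a fixed edge of weight $1$ and cost $0$. Its cost is the mean of the costs of the states, so a policy is optimal from $v_s$ exactly when it is optimal from every state. There are still at most $n + m$ nodes, since the actions of $\tau$ received none.

\item One may require exactly one active edge at every fragile node, as \cite{HDJ11} does on the basis of \cite{CJB14}. The proof is unchanged, as it only needs the singletons to be admissible there.

\item The first reduction of \cite{HDJ11} produces a GPRO whose free edges all come in exclusive pairs. This form also follows from Theorem \ref{main}. Applying (i), (ii) and (i) in turn gives $O(m)$ nodes and $O(m)$ free edges, each leaving a fragile node of out-degree one or two. Declaring the lone edges fixed and the pairs exclusive does not alter the equations of the claim.
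\end{enumerate}

\end{document}
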